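# Exact Inertia-Mismatch Margin of the Sliding Dynamics in Variable-Step Time-Delay Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much inertia mismatch Variable-step Time Delay Control (VTDC) can tolerate when its control law is fixed and only the update times are chosen. The sliding dynamics are considered with an unsaturated input and a constant, diagonalizable mismatch matrix with positive eigenvalues. For timesteps in $[h,Rh]$, stabilization is possible if and only if the largest eigenvalue is below a closed-form margin $b^*(R)$ and every eigenvalue in $[2,\infty)$ is simple. The margin grows without bound in $R$, so timing alone can pass the classical limit of 2. One proactive scheduler serves any compact family of matrices meeting the criterion and provides exponential input-to-state stability. Its existence is proved without explicit constants. Below 2, alternating two timesteps attains the margin when the reaching parameter exceeds $2-\sqrt3$. For sufficiently small $h$, the scheduler also gives $\mathcal O(h^2)$ tracking for a nonlinear rigid spacecraft with Lipschitz disturbances and actuator degradation.

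*Index Terms*—Aperiodic control, gain margin, spacecraft attitude control, switched systems, time-delay control.

## I. Introduction

The inertia of a spacecraft changes with propellant use and payload release, and its actuators do not deliver exactly the commanded torque. The actual angular acceleration produced by the input therefore differs from the intended one by a mismatch matrix $B$. Time Delay Control (TDC) [2] estimates uncertainty from the preceding input and response, so this matrix enters the estimation loop and can destabilize it.

Classical small-delay analyses impose the sufficient condition $\|I-B\|<1$ [3], [4], which confines real eigenvalues to $(0,2)$. Later work gives sufficient conditions for sampled TDC [5] and input-gain limits for related delayed-compensation laws [6]. These results use a constant interval. Robustness analyses of aperiodic sampling usually treat timestep variation as a perturbation to be tolerated [7], [8]. Periodic compensators can enlarge gain margins [9], but they require a new control law.

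Kim and Cho [1] recently introduced VTDC, in which the controller selects each interval in order to regulate the Time Delay Error (TDE). Their analysis places the mismatch in a disturbance that is assumed Lipschitz in time. Because the mismatch term jumps with the held input, that assumption does not determine a mismatch margin. Their law also divides by the interval just completed, so the step ratio modulates its effective gain. This raises a question: *can the update times stabilize a mismatch for which every fixed interval fails, and up to what limit?*

The question is one of stabilization by switching. Stanford and Urbano [10] showed that state-dependent switching can succeed where every preassigned sequence fails. Jungers and Mason [11] related pointwise and feedback stabilizability, gave general bounds, and proved that the general problem is undecidable. These results supply no explicit margin for TDC. This paper obtains a necessary and sufficient criterion for the VTDC sliding dynamics in every dimension, assuming that the input is unsaturated and that $B$ is diagonalizable with positive eigenvalues. The contributions are the following.

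- (Exact Margin) For constant $B$, stabilizability is characterized by a closed-form bound on the largest eigenvalue and a multiplicity condition. Necessity holds even for schedulers that know the plant.
- (Scheduling under Unknown Mismatch) A single scheduler with finitely many step lengths stabilizes any given compact family satisfying the criterion.
- (Optimal Alternation) For reaching parameters above $2-\sqrt3$, alternating short and long steps attains the margin up to 2. At or beyond 2, feedback in the timing is necessary.
- (Spacecraft Guarantee) For small timesteps, sufficiency extends semiglobally to nonlinear attitude tracking with Lipschitz time-varying mismatch.

## II. Mismatch Margin of Variable-Step Time Delay Control

### A. Controller and Mismatch Model

Let $s\in\mathbb R^N$ be the sliding variable, $t_0=0$, $h_n=t_n-t_{n-1}$, and $s_n=s(t_n)$. With true inertia $J$, nominal inertia $J_0$, and actuator effectiveness $\Lambda$, define $B=J^{-1}\Lambda J_0$. Write the robust torque as $J_0\nu_n$. Under a zero-order hold,

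$$\dot s(t)=B\nu_n+d(t),\qquad t\in[t_n,t_{n+1}), \tag{1}$$

where the locally integrable signal $d$ collects the remaining terms. The control law of [1] is

$$\nu_n=\nu_{n-1}-a\frac{s_n}{h_n}-\frac{s_n-s_{n-1}}{h_n},\qquad a\triangleq1-\gamma, \tag{2}$$

with reaching parameter $\gamma\in(-1,1)$. As in [1, Lemma 2], both denominators are the realized interval. The initial values $s_0,\nu_0$ are arbitrary.

**Assumption 1** (*Positive Mismatch*). The matrix $B$ is diagonalizable with positive real eigenvalues.

Every product of two symmetric positive-definite matrices has this property. It therefore holds when $\Lambda$ is a positive scalar, or when $\Lambda$ and $J_0$ are positive diagonal matrices.

**Definition 1** (*Admissible Scheduling*). Fix $h>0$ and $R\ge1$. A step sequence is admissible if $\eta_n\triangleq h_n/h\in[1,R]$ for all $n$. A proactive scheduler selects an admissible $h_{n+1}$ from the samples available at $t_n$.

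Admissibility excludes Zeno behavior.

### B. Error Dynamics

Let $\bar d_n$ be the mean of $d$ on $[t_n,t_{n+1}]$, and set

$$v_n=\frac{s_{n+1}-s_n}{h_{n+1}}=B\nu_n+\bar d_n,\qquad \xi_n=\begin{bmatrix}s_n\\hv_n\end{bmatrix},\qquad \delta_n=h(\bar d_n-\bar d_{n-1}).$$

Substituting (2) and $s_n=s_{n-1}+h_nv_{n-1}$ gives the exact recursion

$$\xi_n=M_B(\eta_n)\xi_{n-1}+\begin{bmatrix}0\\ \delta_n\end{bmatrix},\qquad 
M_B(\eta)=\begin{bmatrix}I&\eta I\\-aB/\eta&I-(1+a)B\end{bmatrix}. \tag{3}$$

Note that $\xi_n\to0$ if and only if $s_n\to0$. A *word* is a finite sequence $w=(\eta_1,\dots,\eta_p)$, and $M_B(w)=M_B(\eta_p)\cdots M_B(\eta_1)$.

Diagonalizing $B$ splits (3) into planar modes that share one step sequence. For an eigenvalue $b$, put

$$g=ab,\qquad m=(1+a)b-1,\qquad c=1-b=g-m.$$

Then

$$M_b(\eta)=\begin{bmatrix}1&\eta\\-g/\eta&-m\end{bmatrix},\qquad \det M_b(\eta)=c. \tag{4}$$

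A real $2\times2$ matrix is Schur stable exactly when $|\det|<1$ and $|\operatorname{tr}|<1+\det$. A fixed step is therefore stable exactly when $b<4/(2+a)$, however small the step is.

Let $\chi(r)=r+1/r-2$. Direct multiplication gives two forms of the two-step trace:

$$\begin{aligned}T_b(r)\triangleq\operatorname{tr}[M_b(r)M_b(1)]&=(m-1)^2-2c-g\chi(r)\\&=1+c^2+g\,[(2+a)b-4-\chi(r)].\end{aligned} \tag{5}$$

**Definition 2** (*Mismatch Margin*). Consider the continuous, strictly increasing function

$$\Gamma(b)=\begin{cases}(2+a)b-4,&0<b\le2,\\[2pt] \dfrac{((1+a)b-2)^2}{ab},&b\ge2.\end{cases}$$

The margin $b^*(R)$ is the solution of $\Gamma(b)=\chi(R)$. With $\chi=\chi(R)$,

$$b^*(R)=\begin{cases}\dfrac{4+\chi}{2+a},&\chi\le2a,\\[8pt] \left(\dfrac{\sqrt{a\chi}+\sqrt{a\chi+8(1+a)}}{2(1+a)}\right)^{2},&\chi\ge2a.\end{cases} \tag{6}$$

### C. Limits of Step Variation

Two obstructions apply to every choice of update times.

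**Lemma 1** (*Repeated Eigenvalues*). Let $d=0$. If $B$ has a repeated eigenvalue $b\ge2$, there is an initial state from which no step sequence gives $\xi_n\to0$.

*Proof.* Let $\xi'_n,\xi''_n\in\mathbb R^2$ be two modes with this eigenvalue. By (4),

$$\det[\xi'_n,\xi''_n]=(1-b)^n\det[\xi'_0,\xi''_0].$$

This does not tend to zero when the initial vectors are independent. ∎

**Lemma 2** (*Insufficient Step Range*). Let $d=0$ and $b\ge b^*(R)$. The mode (4) has an initial state from which every admissible trajectory stays bounded away from zero.

*Proof.* Increasing $R$ only adds admissible sequences, so assume $\chi(R)=\Gamma(b)$. Since $b\ge4/(2+a)>1$, we have $\kappa\triangleq b-1=m-g>0$. In the coordinates $(x,y)=(-1)^n(s_n,-hv_n)$, one step is

$$x^+=-x+\eta y,\qquad y^+=-gx/\eta+my.$$

With $z=x/y$ and $D=m-gz/\eta$, this reads $y^+=Dy$ and $z^+=F(z,\eta)\triangleq(\eta-z)/D$. Moreover,

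$$\partial_zF=-\frac{\kappa}{D^2}<0,\qquad \partial_\eta F=\frac{\kappa+g(1-z/\eta)^2}{D^2}>0.$$

Suppose that $z_-\le z_+$ satisfy

$$0\le z_+<m/g,\qquad F(z_+,1)=z_-,\qquad F(z_-,R)=z_+. \tag{7}$$

Then $D>0$ on $[z_-,z_+]\times[1,R]$. By monotonicity, every admissible step preserves the cone $\mathcal C=\{y>0,\ z_-\le z\le z_+\}$.

*Case $b\le2$.* The equality $\chi(R)=\Gamma(b)$ gives $g=R+1/R-2\kappa$ and $m=R+1/R-\kappa$. Take

$$z_+=\frac{R-\kappa}{g},\qquad z_-=\frac{1-\kappa R}{g}.$$

The values of $D$ at $(z_+,1)$ and $(z_-,R)$ are $1/R$ and $R$, and (7) follows. On $\mathcal C$, the linear function $U=(R+1)y-gx$ satisfies $U\ge(1+\kappa)y>0$. Its increment is $U^+-U=y\Psi(z,\eta)$, where

$$\Psi(z,\eta)=(R+1)(m-1)-g\eta+gz\left(2-\frac{R+1}{\eta}\right).$$

Substitution gives

$$\Psi(z,1)=g(R-1)(z_+-z)\ge0,\qquad \Psi(z,R)=g(1-1/R)(z-z_-)\ge0.$$

As a function of $\eta$, $\Psi$ is concave if $z\ge0$ and decreasing if $z<0$. Hence $\Psi\ge0$ on $[1,R]$, and $U$ never decreases.

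*Case $b>2$.* Put $\sigma=\sqrt{g/R}$. The equality $\chi(R)=\Gamma(b)$ gives $m=1+(R-1)\sigma$. Thus $\kappa=(1-\sigma)(1+R\sigma)$, which forces $\sigma<1$. Take $z_\pm=\pm1/\sigma$. The two values of $D$ are now $1-\sigma$ and $1+R\sigma$, and (7) again holds.

In the coordinates $y\pm\sigma x$, the closure of $\mathcal C$ is the nonnegative quadrant. Each step is therefore a nonnegative matrix with determinant $-\kappa$, so its off-diagonal entries have product at least $\kappa>1$. Consequently, $(y+\sigma x)(y-\sigma x)$ is multiplied by at least $\kappa$ at each step. Any interior point of $\mathcal C$ proves the claim. ∎

### D. Stabilization by Step Variation

We next show that there is no further obstruction. The difficulty is that one scalar sequence must control all modes together.

Call $b\ne1$ *steerable* if $R>1$ and $T_b(R)<2|1-b|$.

**Lemma 3** (*Simultaneous Steering*). Let $b_1,\dots,b_k$ be distinct positive steerable values. For any $X_1,\dots,X_k\in SL_2(\mathbb R)$, there is an admissible word $w$ of some even length $2p$ such that

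$$M_{b_i}(w)=|1-b_i|^{p}X_i,\qquad i=1,\dots,k.$$

*Proof.* See Appendix A. ∎

The scalar factors may be large, so steering alone does not imply contraction. The next proof combines it with long repeated words. It uses the exchange of expanding and contracting directions familiar from the theory of Lyapunov exponents [12].

**Lemma 4** (*Contraction*). Under Assumption 1, suppose that $\lambda_{\max}(B)<b^*(R)$ and that every eigenvalue in $[2,\infty)$ is simple. Then, over admissible words,

$$\inf_w\|M_B(w)\xi\|=0\quad\text{for every }\xi.$$

If also $\lambda_{\max}(B)<2$, then $\inf_w\|M_B(w)\|=0$.

*Proof.* If a $2\times2$ matrix $P$ has distinct real eigenvalues and $X\in SL_2(\mathbb R)$ exchanges its eigenlines, then

$$P^nXP^n=(\det P)^nX. \tag{8}$$

*Case $\lambda_{\max}(B)<2$.* Put $P_b=M_b(R)M_b(1)$. Every mode has $\det P_b=c^2<1$, and (5) gives $T_b(R)<1+c^2$. If $P_b$ is not Schur stable, it follows that

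$$T_b(R)\le-1-c^2<-2|c|\le T_b(1). \tag{9}$$

In that event, $P_b$ has distinct real eigenvalues, and $b$ is either steerable or equal to 1.

By Lemma 3, one word $w''$ exchanges the eigenlines of all these steerable modes. Apply $n$ copies of $(1,R)$, then $w''$, then $n$ more copies of $(1,R)$. As $n\to\infty$, the transition matrices of these modes tend to zero by (8). Those of the Schur-stable modes also tend to zero.

If $b=1$ satisfies (9), choose $r\in[1,R]$ with $T_1(r)=0$. The matrix $M_1(r)M_1(1)$ has zero trace and determinant, so appending $(1,r,1,r)$ annihilates this mode.

*Case $\lambda_{\max}(B)\ge2$.* Here $R>1$. Put $P_b=M_b(1)$, which is Schur stable for $b<4/(2+a)$. Every other eigenvalue exceeds both 1 and $2/(1+a)$. Since $(m-1)^2/g$ increases with $b$ for $b\ge2/(1+a)$, these eigenvalues satisfy

$$(m-1)^2/g\le\Gamma(\lambda_{\max}(B))<\chi(R).$$

By (5), they are steerable. For each of them, the characteristic polynomial of $P_b$ equals $c<0$ at 0 and $g>0$ at 1. Hence $P_b$ has one negative eigenvalue and one in $(0,1)$.

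Each eigenvalue $b\ge2$ is simple, so its component of $\xi$ is a single planar vector. Lemma 3 supplies two words:

- a word $w'$ that maps each such vector into the eigenline of $P_b$ whose eigenvalue lies in $(0,1)$;
- a word $w''$ that acts as a scalar on each mode with $b\ge2$ and exchanges the eigenlines of each mode with $4/(2+a)\le b<2$.

Apply $w'$, then $n$ unit steps, then $w''$, then $n$ unit steps. The components with $b\ge2$ stay on contracting lines. Those with $4/(2+a)\le b<2$ decay by (8), because $|c|<1$. The remaining modes are Schur stable. Since $w'$ and $w''$ do not depend on $n$, the final state tends to zero. ∎

### E. Convergence of the Sliding Variable

**Theorem 1** (*Exact Mismatch Margin*). Let $|\gamma|<1$, $R\ge1$, and let $\mathcal B$ be a compact set of $N\times N$ matrices satisfying Assumption 1. For (1)–(2), the following are equivalent.

1. For each $B\in\mathcal B$, $\lambda_{\max}(B)<b^*(R)$ and every eigenvalue in $[2,\infty)$ is simple.
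2. For $d=0$, each $B\in\mathcal B$, and each initial state, some admissible step sequence gives $s_n\to0$.
3. There are a single proactive scheduler with finitely many step lengths and constants $C>0$, $\mu\in(0,1)$, independent of $h$, such that

$$\|\xi_n\|\le C\mu^n\|\xi_0\|+C\sum_{k=1}^n\mu^{n-k}\|\delta_k\| \tag{10}$$

for all $B\in\mathcal B$, all initial states, and all disturbances.

*Proof.* Statement 3 implies statement 2, which implies statement 1 by Lemmas 1 and 2. Assume statement 1. The construction combines the usual compactness argument for pointwise stabilizability [11] with switching among candidate controllers, as in [13].

*Candidate rules.* Fix $B_0\in\mathcal B$. Apply Lemma 4 to $M_{B_0}(1)\xi$ and use compactness of the unit sphere. This gives a finite list of admissible words, all beginning with 1, such that

$$\min_w\|M_{B_0}(w)\xi\|\le\|\xi\|/8\quad\text{for all }\xi.$$

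The rule that selects the first minimizing word achieves $\|M_B(w)\xi\|\le\|\xi\|/4$ for every $B$ in a neighborhood of $B_0$. Finitely many such neighborhoods cover $\mathcal B$. Arrange the corresponding $\ell$ rules in a cycle.

*Scheduler.* Steps are executed in blocks, one word per block. A block starting at $t_n$ proceeds as follows.

- Take the step $h$. At its end, $\xi_n=(s_n,s_{n+1}-s_n)$ is known.
- If $\|\xi_n\|$ exceeds half the norm of the preceding block's initial state, advance to the next rule. Skip this test in the first block.
- Select a word by applying the current rule to $\xi_n$, and execute its remaining steps.

This scheduler is proactive and does not use the true $B$.

*Estimate.* The initial states of consecutive blocks satisfy $\xi^+=M_B(w)\xi+e$, where $\|e\|$ is at most a constant times the sum of $\|\delta_k\|$ over the block. Choose $K\ge2$ with $\|M_B(w)\|\le K/2$ for all listed words and all $B\in\mathcal B$.

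Fix a rule whose neighborhood contains the true $B$. Let $j\in\{0,\dots,\ell-1\}$ be the number of advances needed to reach it from the rule used in the present block. Set $V=K^j\|\xi\|$. There are three cases at the next test.

- If the rule is retained, then $V^+\le V/2$.
- If it is advanced and $j>0$, then $V^+\le K^{j-1}(K\|\xi\|/2+\|e\|)$.
- If it is advanced and $j=0$, then $\|\xi^+\|\le\|\xi\|/4+\|e\|\le\|\xi^+\|/2+\|e\|$. Hence $V^+\le2K^{\ell-1}\|e\|$.

In every case,

$$V^+\le V/2+K^\ell\|e\|.$$

Since $\|\xi\|\le V\le K^\ell\|\xi\|$ and the block lengths are bounded, (10) follows. The same estimate holds from the start of any block, whichever rule is then in use. ∎

**Remark 1** (*Accuracy*). If $d$ is $L$-Lipschitz, then $\|\delta_n\|\le LRh^2$. Thus $\limsup\|s_n\|\le CLRh^2/(1-\mu)$.

**Remark 2** (*Dependence on Dimension*). For one axis, any compact range of positive gains can be stabilized by taking $R$ large enough, since $b^*(R)\sim aR/(1+a)^2$. For two or more axes, the isotropic mismatch $B=2I$ defeats every scheduler.

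## III. Practical Implementation

### A. Preassigned Schedules

The proof of Theorem 1 gives no explicit bound on the word lengths or on $C$. Below 2, simpler schedules suffice.

**Corollary 1** (*Margin without Timing Feedback*). For a given $B$ satisfying Assumption 1, an exponentially stabilizing periodic admissible schedule exists if and only if $\lambda_{\max}(B)<\min\{2,b^*(R)\}$. Otherwise, no preassigned admissible sequence brings all initial states to zero when $d=0$.

*Proof.* For sufficiency, repeat a word with $\|M_B(w)\|<1$ from Lemma 4. For necessity, use Lemma 2 and the fact that the determinant $(1-b)^n$ does not tend to zero when $b\ge2$. ∎

**Corollary 2** (*Optimality of Alternation*). Let $2-\sqrt3<\gamma<1$ and $\chi(R)\le2a$. The schedule $h,Rh,h,Rh,\dots$ exponentially stabilizes every $B$ satisfying Assumption 1 with

$$\lambda_{\max}(B)<b^*(R)=\frac{R+2+1/R}{3-\gamma}.$$

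At $\chi(R)=2a$, it covers the whole eigenvalue interval $(0,2)$.

*Proof.* We have $|c|<1$ and, by (5), $T_b(R)<1+c^2$. Put $\rho=\sqrt{1+(1+a)^2}$. The condition on $\gamma$ gives $\rho<2$, so

$$T_b(R)+1+c^2=\rho^2b^2+4-4(1+a)b-ab\chi(R)\ge2b\rho(2-\rho)>0.$$

Here we used $\rho^2b^2+4\ge4\rho b$ and $\chi(R)\le2a$. Every two-step mode is therefore Schur stable. ∎

**Remark 3** (*Restriction on the Reaching Parameter*). For $\gamma<0$, no single periodic schedule covers $(0,2)$. For a word of length $p$, the trace is a polynomial in $b$ of degree $p$ with leading coefficient $\pm(1+a)^p$. By Chebyshev's extremal theorem, its maximum modulus on $[0,2]$ is at least $2((1+a)/2)^p>2$. Whether one periodic schedule can cover $(0,2)$ for $0\le\gamma\le2-\sqrt3$ is not decided here. Theorem 1 applies to all these values.

### B. Comparison with TDE-Based Scheduling

The practical rule of [1] need not recover the enlarged margin. For one axis, with zero equivalent control and zero safeguard constant, that rule is

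$$h_{n+1}=\mathrm{SF}\,(\mathrm{tol}/\hat\sigma_n)^{1/(2k)}h_n,\qquad \hat\sigma_n=\tfrac12h_n|\nu_n-\nu_{n-1}|,$$

where $\mathrm{SF}$, $\mathrm{tol}$, and $k$ are positive design constants. Let $d=0$, $b>4/(2+a)$, and $r=2/((2+a)b-2)<1$. Substitution shows that

$$s_n=(-1)^ns_*,\qquad h_{n+1}=rh_n$$

solve (1)–(2), with $\hat\sigma_n=(2+a)|s_*|/2$. One value of $|s_*|$ makes the rule return exactly the ratio $r$. The update times then accumulate while the input diverges. This trajectory lies outside the Lipschitz hypothesis under which [1] excludes Zeno behavior.

## IV. Spacecraft Application and Numerical Demonstration

### A. Problem Statement: Attitude Tracking

Consider the rigid spacecraft

$$J\dot\omega=-\omega\times J\omega+\Lambda(t)u+\tau.$$

Let $q=(q_0,q_v)$ be the error quaternion, propagated continuously, and let $\omega^e$ be the angular-velocity error. Define $s=\omega^e+\beta q_v$ with $\beta$ positive diagonal.

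Write $f(q,s,t)$ for the true drift of $s$. Write $f_0$ for the drift computed with $J_0$ and $\tau=0$. The held torque of [1] is $u_n=J_0[\nu_n-f_0(q(t_n),s_n,t_n)]$, so that

$$\dot s=B(t)\,[\nu_n-f_0(q(t_n),s_n,t_n)]+f(q,s,t). \tag{11}$$

**Assumption 2** (*Regularity*). The reference angular velocity and acceleration are bounded and Lipschitz. The torque $\tau$ is a bounded Lipschitz function of attitude and time. The matrix $B(t)=J^{-1}\Lambda(t)J_0$ is Lipschitz and stays in a compact set $\mathcal B$ satisfying Assumption 1 and statement 1 of Theorem 1.

**Theorem 2** (*Nonlinear Tracking*). Under Assumption 2, use (2) with the scheduler of Theorem 1. For every $S_0>0$, there are $\bar h,K,\alpha>0$ such that $h\le\bar h$ and $\|s_0\|,\|\nu_0\|\le S_0$ imply

$$\|s(t)\|\le K\left(e^{-\alpha t/h}+h^2\right),\qquad t\ge0. \tag{12}$$

If $q_0(0)>0$, then for sufficiently small $h$, depending also on $q_0(0)$,

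$$\limsup_{t\to\infty}\,(\|q_v\|+\|\omega^e\|)=\mathcal O(h^2).$$

*Proof.* See Appendix B. ∎

As with fixed-step TDC, the initial torque can be of order $\|s_0\|/h$. Saturation is not covered.

### B. Evaluation of the Margin

The following values are computed from (6) for $\gamma=0.5$, the value used in [1]. No simulation is involved.

| $R$ | 1 | 2 | $(3+\sqrt5)/2$ | 6 | 10 |
|---|---|---|---|---|---|
| $b^*(R)$ | 1.6 | 1.8 | 2 | 3 | 4.025 |

Suppose that a payload release leaves $J=J_0/1.8$ with $\Lambda=I$. Every fixed step gives (3) the unstable eigenvalue $-1.310$. Alternating $h$ and $2.5h$ gives a two-step trace of $1.28$ and determinant $0.64$. Both multipliers then have modulus $0.8$, so the loop becomes stable, and $h$ can be chosen to preserve the mean update rate.

For $b=9/4$, the fixed-step eigenvalues are $-2$ and $5/8$, and $\Gamma(b)=121/72$. A mismatch with spectrum $(2.25,\,2.1,\,0.9)$ is therefore stabilizable exactly when $R>3.385\ldots$, and it requires timing feedback. The spectrum $(2.25,\,2.25,\,0.9)$ is not stabilizable for any $R$.

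## V. Conclusion

This paper characterized the constant, diagonalizable, positive mismatches for which update timing can stabilize the unsaturated VTDC sliding dynamics. The largest eigenvalue must lie below $b^*(R)$, and no eigenvalue in $[2,\infty)$ may be repeated. These conditions also suffice for one robust scheduler over a compact family and, at small timesteps, for nonlinear attitude tracking. Below 2, alternation attains the margin when $\gamma>2-\sqrt3$. Above 2, finding short stabilizing words with moderate transients remains a design problem.

## Appendix A. Proof of Lemma 3: Simultaneous Steering

Let $\Sigma\subset SL_2(\mathbb R)^k$ be the semigroup of tuples $(|1-b_i|^{-p}M_{b_i}(w))_i$, over admissible words of even length $2p$. We show that $\Sigma$ is the whole group. Step 1 is a Lie-algebraic accessibility argument in the spirit of [14]. Steps 2 and 3 prove directly the needed case of the theory of semigroups with interior in semisimple groups [15].

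*Step 1: The interior $\Sigma^\circ$ is nonempty.* For now, allow arbitrary positive letters. Write $M(\eta)=(M_{b_i}(\eta))_i$, and let $\Pi=\operatorname{diag}(1,0)$ act in every factor. Since

$$M(\eta)=\operatorname{diag}(\eta,1)\,M(1)\operatorname{diag}(\eta,1)^{-1},$$

we have $\eta M'(\eta)=[\Pi,M(\eta)]$. For a word $w$ with partial products $W_0=I,W_1,\dots$ and full product $W$, it follows that

$$W^{-1}\eta_j\,\partial_{\eta_j}W=W_j^{-1}\Pi W_j-W_{j-1}^{-1}\Pi W_{j-1}.$$

The image of the differential, translated to the identity, is thus

$$\mathcal V_w=\operatorname{span}_j\{W_j^{-1}\Pi W_j-\Pi\}\subset\mathfrak{sl}_2(\mathbb R)^k.$$

If $w$ is followed by $w'$, then

$$\mathcal V_{ww'}=\mathcal V_w+W^{-1}\mathcal V_{w'}W. \tag{13}$$

Let $\mathcal V=\sum_w\mathcal V_w$. By (13) and finite dimensionality, $W^{-1}\mathcal VW=\mathcal V$ for every word. If $w$ maximizes $\dim\mathcal V_w$, then (13) also gives $W^{-1}\mathcal VW\subset\mathcal V_w$. Hence $\mathcal V_w=\mathcal V$ for this word.

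Rescaling all letters shows that $\mathcal V$ is invariant under conjugation by $\operatorname{diag}(\eta,1)$. Therefore $[\Pi,\mathcal V]\subset\mathcal V$. Conjugating gives $[W^{-1}\Pi W,\mathcal V]\subset\mathcal V$ for all words, so $\mathcal V$ is a Lie algebra. It also contains the diagonal, upper, and lower parts of each of its elements, because these lie in different eigenspaces of $[\Pi,\cdot\,]$.

With $M=M(1)$, the following conjugate elements belong to $\mathcal V$:

$$M^{-1}\Pi M-\Pi=\left(\frac1{c_i}\begin{bmatrix}-g_i&-m_i\\g_i&g_i\end{bmatrix}\right)_i,\qquad 
\Pi-M\Pi M^{-1}=\left(\frac1{c_i}\begin{bmatrix}g_i&1\\-g_im_i&-g_i\end{bmatrix}\right)_i.$$

Put $\theta_i=g_i/c_i=ab_i/(1-b_i)$, and let $E_{12},E_{21}$ be the matrix units. Then $\mathcal V$ contains

$$(\theta_i\operatorname{diag}(1,-1))_i,\qquad (c_i^{-1}E_{12})_i,\qquad(\theta_iE_{21})_i.$$

The $\theta_i$ are distinct and nonzero. Bracketing with the first tuple multiplies the $i$th entries of the other two by $\pm2\theta_i$. By the Vandermonde determinant, $\mathcal V$ contains $E_{12}$ and $E_{21}$ in each factor separately. Thus $\mathcal V=\mathfrak{sl}_2(\mathbb R)^k$.

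Some word therefore has a differential of rank $3k$, and by (13) its length may be taken even. A corresponding minor is a nonzero Laurent polynomial in the letters. It is nonzero at some point with all letters in $(1,R)$, and the submersion theorem gives $\Sigma^\circ\ne\emptyset$.

Both $\Sigma\Sigma^\circ$ and $\Sigma^\circ\Sigma$ lie in $\Sigma^\circ$. Since the group is connected, it now suffices to show that the identity lies in $\Sigma^\circ$. For this, it is enough to find

$$(I,\dots,I,Y)\in\Sigma^\circ\quad\text{with}\quad|\operatorname{tr}Y|<2, \tag{14}$$

because such a $Y$ can be perturbed to have finite order.

*Step 2: One factor.* If $m=1$, then $M_b(\eta)^2=-cI$. An even word followed by its reversal then represents the identity, so $I\in\Sigma\Sigma^\circ$.

If $m\ne1$, then $T_b(1)>-2|c|$ by (5), while $T_b(R)<2|c|$. Since $T_b$ is continuous and strictly decreasing, $\Sigma$ contains a matrix $Z$ with trace $2\cos\phi$ and $\phi/\pi$ irrational. For $X\in\Sigma^\circ$, the trace of $Z^nX$ has the form $A\cos(n\phi+\phi_0)$. It lies in $(-2,2)$ for some $n$, which proves (14).

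*Step 3: Induction on $k$.* By the induction hypothesis and Step 2, $\Sigma$ projects onto the product of the first $k-1$ factors and onto the last factor. So does $\Sigma^\circ$. Hence

$$\Omega=\{Y:(I,Y)\in\Sigma^\circ\}$$

is open and nonempty. Unless (14) already holds, $\Omega$ contains a matrix $H$ with $|\operatorname{tr}H|>2$. Choose a basis in which $H=\operatorname{diag}(\lambda,1/\lambda)$ with $|\lambda|>1$.

By surjectivity, choose $(X,Y)\in\Sigma^\circ$ with $Y_{11}=0$. Then $Y_{12}\ne0$. By surjectivity and openness, choose $(X^{-1},Y')\in\Sigma^\circ$ with $Y'_{11}\ne0$. Set $Y_\epsilon=Y(I+\epsilon E_{21})$. For some $\epsilon_0>0$, we have $(X,Y_\epsilon)\in\Sigma^\circ$ whenever $|\epsilon|\le\epsilon_0$. Consequently, $Y'H^nY_\epsilon H^n\in\Omega$, and

$$\lambda^{-2n}\operatorname{tr}(Y'H^nY_\epsilon H^n)\longrightarrow\epsilon\,Y'_{11}Y_{12}.$$

For large $n$, the trace has opposite signs at $\epsilon=\pm\epsilon_0$. It vanishes at an intermediate value, which proves (14). ∎

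## Appendix B. Proof of Theorem 2: Nonlinear Tracking

Choose $n_*$ with $C\mu^{n_*}\le1/4$ in (10). Group consecutive blocks into windows, closing each window as soon as it contains at least $n_*$ steps. The number of steps per window is uniformly bounded.

On $\|s\|\le S$, the functions $f,f_0$ are bounded and Lipschitz, and $\dot q$ is bounded. Below, $K_S$ denotes constants that may depend on $S$ and $S_0$ but not on $h$.

Consider a window from $t_n$ to $t_{n'}$, and suppose that $\|s\|\le S$. By (11), $hv_n$ differs from $\bar Bh\nu_n$ by at most $K_Sh$, where $\bar B$ is the mean of $B(t)$ over the first step. For small $h$, this mean has a uniformly bounded inverse. Applying (11) and (2) over the bounded number of steps gives

$$\|s(t)\|+h\|\nu_k\|\le K_0\|\xi_n\|+K_Sh \tag{15}$$

for $t\in[t_n,t_{n'+1}]$ and $n\le k\le n'$, with $K_0\ge1$ independent of $S$ and $h$.

Take $S=K_0(S_0+1)+1$. For small $h$, the first step gives $\|\xi_0\|\le S_0+1$. Whenever $\|\xi_n\|\le S_0+1$, the bound (15), applied up to a first exit time, prevents $\|s\|$ from reaching $S$ on $[t_n,t_{n'+1}]$.

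On this interval, (11) has the form (1) with the constant matrix $B(t_n)$ and

$$d(t)=[B(t)-B(t_n)]\nu_k-B(t)f_0(q(t_k),s_k,t_k)+f(q,s,t),\qquad t\in[t_k,t_{k+1}).$$

The interval has length $\mathcal O(h)$. By (15) and the Lipschitz bounds, the oscillation of $d$ on it is at most $K_S(\|\xi_n\|+h)$. Hence $\|\delta_k\|\le K_Sh(\|\xi_n\|+h)$ for $n<k\le n'$. Applying (10) from the start of the window gives, for small $h$,

$$\|\xi_{n'}\|\le\tfrac12\|\xi_n\|+K_Sh^2. \tag{16}$$

In particular, $\|\xi_{n'}\|\le S_0+1$, so the argument continues for all windows.

Within a window, (10) gives $\|\xi_k\|\le K_S(\|\xi_n\|+h^2)$. Between samples, $s$ differs from its linear interpolant by at most $Rh$ times the oscillation of $d$. Iterating (16) therefore proves (12).

Finally, let $\beta_{\min}$ be the smallest diagonal entry of $\beta$. The quaternion kinematics give

$$\dot q_0=\tfrac12q_v^T(\beta q_v-s)\ge\tfrac12\|q_v\|\,(\beta_{\min}\|q_v\|-\|s\|). \tag{17}$$

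Take $Kh^2\le\beta_{\min}/2$. Whenever $|q_0|\le1/2$, (12) and (17) give $\dot q_0\ge-\tfrac K2e^{-\alpha t/h}$. Thus

$$q_0(t)\ge\min\{q_0(0),1/2\}-Kh/(2\alpha)>0$$

for sufficiently small $h$.

Eventually $\|s\|\le2Kh^2$. By (17), $q_0$ then increases at a rate bounded away from zero whenever $\|q_v\|\ge4Kh^2/\beta_{\min}$. Since $q_0>0$ and $\|q_v\|^2=1-q_0^2$, the vector $q_v$ enters the ball of this radius and remains there. The bound on $\omega^e=s-\beta q_v$ follows. ∎
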